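# Stars and Bouquets: Substructure Extraction in Decoder-Only Transformers with Bounded Depth, Heads and Key Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder-only Transformer of constant depth can extract a $k$-node pattern from the text of an $n$-node graph if its width is $O(n^k)$. *For which patterns is polynomial width necessary?* We answer this question for softmax Transformers whose depth, number of heads and query–key dimension are arbitrary constants, and whose correctness does not depend on the direction of rounding. The answer covers every connected oriented pattern that is a core, which includes every such pattern with distinct node attributes.

From an adjacency list, polylogarithmic width and precision suffice for a family of depth-two trees that we call bouquets. From an edge list in arbitrary order, they suffice for stars. In every other case, including the triangle and the directed four-node path, width or precision must be polynomial in $n$. Below a polynomial threshold, accuracy on a suitable distribution is polynomially small, even when the occurrence is unique. In the same model, the undirected patterns without isolated nodes that can be counted from an unordered edge list with subpolynomial width and precision are exactly the stars and the two-edge matching. The lower bounds use no complexity assumption and allow arbitrary feed-forward layers and positional embeddings.

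## 1 Introduction

Language models can find triangles, squares and functional groups in graphs that they receive as text. They do so with a causal mask, so the representation of an edge is fixed before later edges are seen. This leads to a basic question: which substructures can a decoder-only Transformer find without becoming polynomially wide?

Dai et al. [1] study this task and explain it by Induced Substructure Filtration (ISF), in which successive layers match growing parts of the pattern. Their constructions have constant depth and constantly many heads, which copy and average using scores of constant dimension. The hidden dimension, however, is $O(n^k)$. Thinking in substructures lowers the exponent but leaves it polynomial. They also compare decoders with message-passing networks, whose limits are described by the Weisfeiler–Leman (WL) test. Their theorems are upper bounds, so they do not locate the corresponding limit for decoders.

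Existing lower bounds do not locate it either. Some apply to one layer [2]. Others put a whole adjacency row into one token [3, 4], or use a task that changes with the number of layers [5]. We need a bound for one fixed pattern, written edge by edge, at every constant depth.

In this work we prove such a bound and determine the patterns to which it applies. We keep depth, number of heads and query–key dimension constant, and require correctness however the head outputs are rounded. In this regime our contributions are as follows.

1. **A classification of extraction.** A connected oriented core pattern can be extracted from adjacency lists with subpolynomial width and precision if and only if it is a bouquet. In particular, no filtration with constantly many layers makes triangle extraction narrow.
2. **A separation between graph representations.** For edge lists in arbitrary order, the class shrinks to stars. One fixed attributed pattern on four nodes has polylogarithmic cost in one format and polynomial cost in the other.
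3. **A classification of counting.** From unordered edge lists, narrow decoders count exactly the stars and the two-edge matching, among undirected patterns without isolated nodes. This is the class that 1-WL counts [6].

## 2 Preliminary

### 2.1 Problem formulations

**Substructure extraction.** The input $G$ is a simple directed graph on $[n]$, with node attributes from a fixed finite set. An unattributed graph has a single attribute. A *pattern* $G'$ is a fixed attributed graph on $[k]$, with $k\ge2$. Except in Section 4.2, its underlying graph is connected, and it is *oriented*: it has no loops or opposite edges. Degrees count both directions, and a *leaf* has degree one.

A *copy* is an injective map $\varphi:[k]\to[n]$ that preserves edges and attributes. We are promised that a copy exists and that all copies have the same node set. The task is to output $(\varphi(1),\dots,\varphi(k))$ for some copy. This is the Single-Shape-Single-Num task of [1], allowing for symmetries of the pattern.

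A pattern is a *core* if every edge- and attribute-preserving map from it to itself is bijective. Patterns with distinct attributes are cores. So are unattributed tournaments, directed cycles, and acyclic patterns with a directed Hamiltonian path. The last family includes the triangle, square and diagonal in Table 2 of [1].

**Textual graph representations.** A node token carries a name and an attribute. We consider three encodings.

- $\mathsf{AL}$ writes a list "$v$ : out-neighbors of $v$" for each node in index order, separated by commas. Neighbors may appear in any order. Empty lists are omitted, as in the topology prompts of [1].
- $\mathsf{EL}$ writes the same edges in the same order as pairs separated by bars, as in [1].
- $\mathsf{UEL}$ writes the pairs in an arbitrary order.

The input consists of a start token, the encoding, and a fixed question prompt that begins with a reserved token. The model generates at most $\tau$ thinking tokens, then the answer, then an end token.

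### 2.2 Transformer model

Let $\mathbb F_p=2^{-p}\mathbb Z\cap[-2^p,2^p]$.

**Definition 2.1.** A Transformer has $L$ layers, $H$ heads per layer, *key dimension* $d$, *width* $m$ and *precision* $p$. The initial state at a position is an arbitrary function of its token and index. Each head maps the state at position $i$, by arbitrary functions, to a query $q_i\in\mathbb R^d$, a key $\mathbf k_i\in\mathbb F_p^d$ and a value $\mathbf u_i\in\mathbb F_p^m$. It returns

$$
\frac{\sum_{j\le i}e^{q_i\cdot\mathbf k_j}\,\mathbf u_j}{\sum_{j\le i}e^{q_i\cdot\mathbf k_j}},
$$

with each coordinate rounded up or down to $\mathbb F_p$. The new state is an arbitrary function of the old state and the head outputs. The last state determines the next token. A *run* is a choice of all rounding directions. The Transformer is *correct* on an input if every run gives a correct answer.

The Transformer may depend on $n$ and $G'$. A family of Transformers is *bounded* if $L,H,d,\tau$ are constants, and *narrow* if $m,p=n^{o(1)}$. Only the values are charged to the width, so a lower bound on $m$ also bounds the usual hidden dimension.

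**Remark 2.2.** The definition covers real arithmetic with very large weights. Suppose that, in the maximum norm, all queries, keys, values and Lipschitz constants of position-wise maps are at most $2^w$, where $w\ge1$. Suppose also that the winning logit leads by at least $2^{-w}$. Changing all scores by at most $\delta$ changes a softmax distribution by $O(\delta)$ in $\ell_1$. Each layer therefore multiplies errors by at most $d\,2^{O(w)}$, and precision $p=O(L(w+\log d))$ reproduces the output in every run.

## 3 Substructure Extraction in Narrow Transformers

We first state the classification and then discuss its dependence on the input format. All proofs are in Appendix B.

### 3.1 Stars and bouquets

**Definition 3.1.** A *star* is a pattern with a node that meets every edge. A *bouquet* is a tree with a hub node such that

- every out-neighbor of the hub is a leaf, and
- for each in-neighbor of the hub, all of its other edges point from it to leaves.

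Every star is a bouquet. Call a pattern *easy* for $\mathsf{AL}$ and $\mathsf{EL}$ if it is a bouquet, and *easy* for $\mathsf{UEL}$ if it is a star.

**Theorem 3.2 (Extraction of easy patterns).** There are absolute constants $L_0,H_0$ with the following property. If $G'$ is easy for the encoding, with any attributes, then a Transformer with

$$
L=L_0,\quad H=H_0,\quad d=3,\quad m=O(\log^k n),\quad p=O(\log n),\quad \tau=0
$$

is correct on every input that satisfies the promise.

**Theorem 3.3 (Hardness of all other cores).** Let $G'$ be a core that is not easy for the encoding. There is $c>0$ such that the following holds for all sufficiently large $n$. Suppose an integer $\kappa$ satisfies

$$
\max\{m,\ p,\ \log_2 n\}\ \le\ \kappa\ \le\ n^{c/((\tau+1)LHd)}. \tag{1}
$$

Then there is a distribution on inputs satisfying the promise on which the Transformer is correct with probability at most $12/\kappa$. The distribution depends only on $G'$, the encoding, $n$ and $\kappa$.

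In particular, a Transformer that is correct on all such inputs satisfies

$$
\max\{m,\ p,\ \lceil\log_2 n\rceil\}\ >\ n^{c/((\tau+1)LHd)}. \tag{2}
$$

The parameters in Theorem 3.3 may grow with $n$. When $L,H,d,\tau$ are constant, the two theorems give our main result.

**Theorem 3.4 (Classification).** Let $G'$ be a connected oriented core. A bounded, narrow family of Transformers extracts $G'$

1. from $\mathsf{AL}$, or from $\mathsf{EL}$, if and only if $G'$ is a bouquet;
2. from $\mathsf{UEL}$ if and only if $G'$ is a star.

Width $O(n^2)$ always suffices in this model, since one head can collect the whole graph. For a bounded family of sufficient depth, the least value of $mp$ is therefore either polylogarithmic or $n^{\Theta(1)}$.

**Why the triangle is hard.** The hard input has three stages. The first is fixed and joins each of many nodes $b$ to a set $S_b$. The second joins one further node to a set $T$. The third is a single edge from that node to some $b$. Triangles correspond to elements of $S_b\cap T$.

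Because of the mask, everything the model has stored about $T$ before the last stage lies in the keys and values of the second stage. One head may average over all of them. We show, however, that its query space splits into few regions, on each of which its output has a description much shorter than $T$. Many choices of $b$ visit the same regions in every layer. One short description then certifies that $T$ mostly avoids all these sets $S_b$, which is impossible for a random $T$.

### 3.2 Impact of the graph representation

Theorem 3.4 gives the same class for $\mathsf{AL}$ and $\mathsf{EL}$, in agreement with the equivalence in [1]. It also shows that grouping edges by their source matters.

**Corollary 3.5.** Let $G'$ have four distinct attributes and edges $2\to1$, $3\to1$, $3\to4$. A bounded family extracts $G'$ from $\mathsf{AL}$ with $m=O(\log^4n)$ and $p=O(\log n)$. Every bounded family that extracts $G'$ from $\mathsf{UEL}$ has $mp\ge n^{\Omega(1)}$.

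The positive half needs an argument, because an entry cannot see the rest of its own list. We let later lists finish the work of earlier ones. Only $O(\log n)$ lists remain unfinished at the end, and their weights are carried as formal variables until they are known.

## 4 Thinking, Counting and the Causal Mask

### 4.1 Thinking in substructures

In [1], the model writes out the matches of smaller patterns before it answers. With constantly many pieces and matches, this uses $\tau=O(1)$ thinking tokens, a case that Theorem 3.4 already includes. Inequality (2) also applies to longer traces.

**Corollary 4.1.** If $G'$ is a core that is not easy for the encoding, then extracting it with polylogarithmic width and precision requires $(\tau+1)LHd=\Omega(\log n/\log\log n)$.

### 4.2 Counting substructures

For counting, neither attributes nor cores are needed. In this subsection graphs are simple, undirected and unattributed. The input lists each edge once, in arbitrary order. The answer is the number of subgraphs isomorphic to $G'$, written as $k$ digits in base $n$.

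**Theorem 4.2 (Classification of counting).** Let $G'$ be a nonempty graph without isolated nodes, not necessarily connected.

1. If $G'$ is a star or consists of two disjoint edges, a bounded family counts it with $m=O(1)$ and $p=O(\log n)$.
2. Otherwise there is $c>0$ such that, for all large $n$, every Transformer that counts it satisfies (2).

Arvind et al. [6] proved that the patterns in the first case are exactly those whose counts are determined by 1-WL. Bounded narrow decoders have node names and global attention, yet on unordered edge lists they count the same patterns.

### 4.3 The role of the mask

**Proposition 4.3.** If attention ranges over all positions, every pattern whose underlying graph is a tree can be extracted from $\mathsf{EL}$ or $\mathsf{UEL}$ by a bounded family with $m,p=O(\log n)$.

The directed four-node path is a tree and a core, but not a bouquet. For bounded families, this single task has logarithmic width and precision without the mask and polynomial cost with it.

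## 5 Related work

**Transformers on graphs.** Dai et al. [1] introduce the setting studied here, building on the copying and averaging heads of Feng et al. [7]. Sanford et al. [8] relate graph tasks to parallel computation. Yehudai et al. [3] and Bechler-Speicher et al. [4] prove linear lower bounds for two-cycle detection and triangle counting when each token holds an adjacency row. Their bottleneck is that a token holds more input than it can transmit, which does not occur in the encodings above.

**Multi-layer lower bounds.** Sanford, Hsu and Telgarsky [2] prove that triple detection is hard for one layer and conjecture hardness for more. Chen, Peng and Wu [5] prove unconditional polynomial bounds for multi-layer decoders, using the fact that earlier blocks never see later ones. We use that fact too. Their theorem allows large key dimension, and its composition task grows with the depth. Ours restricts the key dimension and treats each fixed pattern at every constant depth.

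**Techniques.** Gupta et al. [9] compute low-dimensional attention by discarding small scores, approximating the exponential by a polynomial, and range searching; see also [10]. Lemma B.1 combines their first two steps with random-sampling cuttings [11, 12] and Carathéodory's theorem. We use it in a form of cell sampling [13, 14].

The three-stage input follows Pătraşcu's multiphase problem [15]. The star boundary has a counterpart in dynamic query evaluation, where the lower bounds are conditional [16]. Our constructions use color coding [17], and the counting reduction follows Curticapean, Dell and Marx [18].

## 6 Conclusion

For decoders with bounded depth, heads and key dimension that tolerate rounding, we have determined which connected oriented cores can be extracted with subpolynomial width and precision. They are the bouquets when edges are grouped by source, and the stars otherwise. For all remaining cores, including the triangle, square and diagonal, the polynomial cost of ISF is unavoidable in this regime.

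## Appendix A. Limitation

The lower bounds are asymptotic, and their exponents are not optimized. They give nothing once $(\tau+1)LHd$ reaches order $\log n$, so polylogarithmic key dimension remains open. They do not cover models that rely on a particular rounding rule. The hard inputs choose the node numbering and the order within lists. The extraction lower bound is proved only for cores. The upper bounds use arbitrary position-wise maps and make no claim about training.

## Appendix B. Theoretical Analysis

### B.1 Preliminaries

We use three standard facts.

- **Sign vectors.** $N$ linear functionals on $\mathbb R^r$ realize at most $(2N+1)^r$ sign vectors in $\{-,0,+\}^N$.
- **Carathéodory's theorem.** A nonnegative combination of vectors in $\mathbb R^r$ is a nonnegative combination of at most $r$ of them.
- **Hoeffding's inequality.** The average of $s$ independent $[0,1]$-valued variables falls more than $\eta$ below its mean with probability at most $e^{-2\eta^2s}$. The same holds for sampling without replacement.

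### B.2 Technical lemmas

Given keys $\mathbf k_j\in\mathbb F_p^d$ and values $\mathbf u_j\in\mathbb F_p^m$ for $j\in[N]$, put

$$
y_j=(1,2^{-p}\mathbf u_j)\in[-1,1]^{m+1},\qquad F(q)=\sum_{j}e^{q\cdot\mathbf k_j}y_j .
$$

Let $Z(q)$ be the first coordinate of $F(q)$.

**Lemma B.1 (Local descriptions of attention).** There is an absolute constant $C_0$ such that, for every integer $K\ge\max\{2,d,m,p,\log_2N\}$, the space $\mathbb R^d$ can be partitioned into at most $K^{C_0d}$ regions with the following property. Each region has a description of at most $N/K+K^{C_0d}$ bits. From this description, the parameters $N,d,m,p,K$ and a query $q$, one can determine whether $q$ lies in the region. If it does, one can determine a vector $\widetilde F(q)$ with

$$
\|\widetilde F(q)-F(q)\|_\infty\le 2^{-2p-4}Z(q).
$$

*Proof.* Put $r=d+1$ and $\varepsilon=1/(100K^5)$. Define linear functionals on $\mathbb R^r$ by $\ell_j(q,\theta)=q\cdot\mathbf k_j-\theta$. Say that $j$ *separates* $\xi$ and $\xi'$ if $\ell_j(\xi)\ell_j(\xi')<0$.

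*Step 1: a sample.* As $\xi,\xi'$ vary, there are at most $(2N+1)^{2r}$ different sets of separating indices. By a union bound, some sample of $\lceil(2r\ln(2N+1)+1)/\varepsilon\rceil$ indices meets every such set of size at least $\varepsilon N$. Add at most $r$ indices so that the sampled functionals span all the $\ell_j$. The resulting set $R$ has size $O(K^7)$ and satisfies:

$$
\text{if no index in $R$ separates $\xi,\xi'$, then fewer than $\varepsilon N$ indices do.} \tag{3}
$$

*Step 2: types.* For each sign vector $\sigma$ realized on $R$, choose a point $\zeta_\sigma$ realizing it, by a rule that depends only on the keys in $R$.

Given $\xi$ with nonzero sign vector $\sigma$ on $R$, replace it by $\xi-\lambda\zeta_\sigma$, where

$$
\lambda=\min_{j\in R:\ \sigma_j\ne0}\ell_j(\xi)/\ell_j(\zeta_\sigma)>0 .
$$

This turns at least one nonzero sign into zero and changes no sign in any other way. Repeat until all signs on $R$ vanish. The span of the vanishing functionals grows strictly at each step, so there are at most $r$ steps.

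Call the sequence of sign vectors the *type* of $\xi$, and call the points $\zeta_\sigma$ that were subtracted its *generators*. Since $R$ spans, every $\ell_j$ vanishes on the remainder. Hence, for every $j\in[N]$, the value $\ell_j(\xi)$ is a positive combination of the values of $\ell_j$ on the generators.

There are at most $(2|R|+1)^{2r}$ types. Indeed, the first sign vector has at most $(2|R|+1)^r$ possibilities. The later ones are determined by their zero sets, and each zero set is determined by its span. The increasing chain of spans is specified by listing at most $r$ elements of $R$ that extend a basis of the first span, and marking the last element of each step. There are at most $(2|R|+1)^r$ marked lists.

*Step 3: regions.* Put

$$
\theta(q)=\max_{j\in R}q\cdot\mathbf k_j,\qquad \Lambda=\lceil\ln(4N\cdot2^{2p+4})\rceil=O(K).
$$

Partition the queries by the types of $\xi^+=(q,\theta(q))$ and $\xi^-=(q,\theta(q)-\Lambda)$. There are at most $(2|R|+1)^{4r}=K^{O(d)}$ regions. Membership is determined by the keys in $R$ and the two types.

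Fix a region. Call $j$ *exceptional* if it lies in $R$, separates a generator of $\xi^+$ from $(0,1)$, or separates two generators of $\xi^-$.

The functionals in $R$ are nonpositive on the generators of $\xi^+$ and negative at $(0,1)$. They also never separate two generators of the same point. By (3), at most $|R|+(r+r^2)\varepsilon N$ indices are exceptional.

For any other index, $t_j(q)=q\cdot\mathbf k_j-\theta(q)$ is nonpositive throughout the region. Moreover, either $t_j\le-\Lambda$ throughout the region, or $t_j\in[-\Lambda,0]$ throughout the region. Call $j$ *low* in the first case and *middle* otherwise.

*Step 4: the middle indices.* Let $P$ be the Taylor polynomial of $e^t$ at zero of degree $8\Lambda$. On $[-\Lambda,0]$ its error is at most $\Lambda^{8\Lambda+1}/(8\Lambda+1)!\le e^{-\Lambda}$.

By Carathéodory's theorem there are weights $w_j\ge0$, supported on at most $(m+1)(8\Lambda+1)^d$ middle indices, such that

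$$
\sum_j w_j\,\mathbf k_j^{\nu}\,y_j=\sum_{j\text{ middle}}\mathbf k_j^{\nu}\,y_j
$$

for every monomial $\mathbf k^\nu$ of degree at most $8\Lambda$. In particular $\sum_jw_j\le N$. Also, $\sum_jw_jP(t_j(q))y_j=\sum_{j\text{ middle}}P(t_j(q))y_j$ for every $q$. Round each $w_j$ down to a multiple $\widetilde w_j$ of $e^{-\Lambda}$, and set

$$
\widetilde F(q)=\sum_{j\text{ exceptional}}e^{q\cdot\mathbf k_j}y_j+\sum_j\widetilde w_j\,e^{q\cdot\mathbf k_j}y_j .
$$

There are four sources of error: dropping the low indices, replacing $e^t$ by $P$, replacing $P$ by $e^t$, and rounding the weights. Each contributes at most $Ne^{-\Lambda}e^{\theta(q)}$. Since $e^{\theta(q)}\le Z(q)$, the total is at most $2^{-2p-4}Z(q)$.

*Step 5: length.* Store the two types, the keys in $R$, the exceptional key–value pairs, and the weighted pairs. A pair takes at most $(d+m)(2p+2)\le8K^2$ bits, and a weight takes $O(K)$ bits. The exceptional pairs outside $R$ take at most $8K^2\cdot6K^2\varepsilon N\le N/K$ bits. Everything else takes $K^{O(d)}$ bits. ∎

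We next define the set system behind the hard inputs. Let $n$ be large, and let $\kappa$ be an integer with $\log_2n\le\kappa\le n^{1/16}$. Put

$$
\eta=1/\kappa,\quad s=\kappa^3,\quad W=\kappa^4,\quad D=\lfloor n^{1/4}\rfloor,\quad U=DW\le n^{1/2},\quad M=\lfloor n^{3/4}\rfloor .
$$

Let $A=[D]\times[W]$ and $B=[M]$. For $x\in[W]^D$, let $T_x=\{(i,x_i):i\in[D]\}$.

**Lemma B.2 (Evenly spread sets).** There are $s$-element sets $S_b\subseteq A$, for $b\in B$, with the following property. For every $Q\subseteq B$ with $|Q|\ge\kappa U$, the distribution $\mu_Q$ of a uniform element of $S_b$, with $b$ uniform in $Q$, is within total variation distance $2\eta$ of uniform on $A$.

*Proof.* Choose the sets independently and uniformly. For $X\subseteq A$, call $b$ *deficient* if $|S_b\cap X|/s<|X|/U-\eta$. This has probability at most $e^{-2\kappa}\le1/(4M)$. The probability that at least $U$ indices are deficient is therefore at most $4^{-U}$.

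By a union bound over the $2^U$ sets $X$, some choice has fewer than $U$ deficient indices for every $X$. At most an $\eta$ fraction of $Q$ is then deficient, so $\mu_Q(X)\ge|X|/U-2\eta$ for all $X$. ∎

Fix these sets and write $I(x,b)=|S_b\cap T_x|$. For fixed $b$ and uniform $x$, we have $\mathbb E I=s/W=\eta$ and $\mathbb E[I(I-1)]\le\eta^2$. Hence

$$
\eta-\eta^2\ \le\ \Pr[I=1]\ \le\ \Pr[I\ge1]\ \le\ \eta . \tag{4}
$$

Fix an integer constant $h\ge1$. A family of inputs indexed by $(x,b)$ is *staged* if it has the form $Y_0\,Y_1(x)\,Y_2(b)$, where

- $Y_0$ is fixed;
- $Y_1(x)$ has length at most $hU$, and this length is independent of $x$;
- $Y_2(b)$ has length at most $h$.

A *test* runs the Transformer on at most $h$ staged families, for at most $\tau+h$ generated tokens each. From $b$ and these tokens it chooses one $a\in A$ and learns whether $a\in T_x$. It then accepts or rejects on the basis of this information. It is *sound* if it rejects in all runs whenever $I(x,b)=0$.

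**Lemma B.3 (Sound tests rarely accept).** For every $h$ there is $c>0$ such that the following holds for large $n$ under (1). For any sound test, the probability over uniform $(x,b)$ that it accepts in all runs is at most $6\eta^2$.

*Proof.* Pad each computation with dummy tokens so that exactly $\tau+2h$ positions follow $Y_1(x)$. Call these positions *late*. Over all the families, they make a fixed sequence of at most

$$
t=h(\tau+2h)LH\le2h^2(\tau+1)LH
$$

head evaluations. Let $C_1$ be a sufficiently large absolute constant. By taking $c$ small, (1) gives

$$
\kappa^{C_1td}\le n^{1/5}. \tag{5}
$$

In particular $\kappa\le n^{1/16}$ and $td\le\log_2n\le\kappa$. For large $n$ we also have $h\le\kappa$, so each block $Y_1(x)$ has length $N\le\kappa^5D$.

*Step 1: choosing a run.* On $Y_0$ and $Y_1(x)$, round to the nearest point, with a fixed rule for ties. By causality, the keys and values on $Y_0$ are independent of $(x,b)$, and those on $Y_1(x)$ are independent of $b$.

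For each $x$, family, layer and head, apply Lemma B.1 to the keys and values on $Y_1(x)$, with $K=\kappa^9$. An empty block needs no description. At a late position, evaluate the head using $\widetilde F$ for $Y_1(x)$ and exact sums for all other positions. Then round to the nearest point of $\mathbb F_p^m$.

With $\delta=2^{-2p-4}$, the error before rounding is at most $2^p\cdot2\delta/(1-\delta)\le2^{-p-2}$. After rounding it is less than $2^{-p}$. Each coordinate is thus the exact output rounded up or down, and we have defined a legal run. It suffices to bound the acceptance probability in these runs.

*Step 2: records.* Split $[D]$ into at most $\kappa^4$ intervals of length at most $\lceil D/\kappa^4\rceil$. The *record* of $(x,b)$ consists of

- the descriptions of the regions visited by the late head evaluations;
- the index of the interval that contains the first coordinate of $a$;
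- the entries of $x$ in that interval.

An entry of $x$ takes $\lceil\log_2W\rceil\le\kappa$ bits. Including delimiters, a record therefore has length at most

$$
tD/\kappa^4+D/\kappa^3+\kappa^{O(d)}\le\eta^2D,
$$

where the last step uses (5). For fixed $x$, at most $\kappa^{9C_0dt+4}$ records occur.

Given a record $\rho$ and any $b$, we can try to simulate the late positions without knowing $x$. At each head evaluation, check that the query lies in the recorded region, and use the recorded description to evaluate the head. Finally check that $a$ falls in the recorded interval, and finish the test.

Let $Q(\rho)$ be the set of $b$ for which all checks pass and the test rejects. This set depends only on $\rho$. If $\rho$ occurs for $x$, induction over the evaluations shows that $Q(\rho)$ consists exactly of the rejected $b$ for which $(x,b)$ has record $\rho$. Thus the sets $Q(\rho)$, over the records that occur for $x$, partition the set $\mathrm{Rej}(x)$ of rejected indices.

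*Step 3: a random $T_x$ meets every large class.* Fix $\rho$ such that $Q=Q(\rho)$ has size at least $\kappa U$. Put $f(a)=\min\{1,U\mu_Q(a)\}$. By Lemma B.2, the mean of $f$ on $A$ is at least $1-2\eta$. Also,

$$
\sum_{b\in Q}I(x,b)=s|Q|\,\mu_Q(T_x)\ \ge\ \eta|Q|\cdot\frac1D\sum_{i=1}^Df(i,x_i).
$$

By Hoeffding's inequality, with probability at least $1-e^{-2\eta^2D}$ over $x$,

$$
\sum_{b\in Q}I(x,b)\ge\eta(1-3\eta)|Q|. \tag{6}
$$

There are at most $2^{\eta^2D+1}$ records in total. Call $x$ *good* if (6) holds for every record with $|Q(\rho)|\ge\kappa U$. By a union bound and (5), $x$ fails to be good with probability at most $2e^{-\eta^2D}\le\eta$.

*Step 4: summation.* For fixed $x$, the classes of size less than $\kappa U$ cover at most $\kappa^{9C_0dt+5}U\le\eta M$ indices, by (5). Summing (6) over the other classes gives, for good $x$,

$$
\sum_{b\in\mathrm{Rej}(x)}I(x,b)\ge\eta\big(|\mathrm{Rej}(x)|-4\eta M\big).
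$$

Soundness and (4) give $\mathbb E|\mathrm{Rej}(x)|\ge(1-\eta)M$. The values of $x$ that are not good lose at most $\eta^2M$ in expectation. Therefore

$$
\mathbb E\sum_{b\in\mathrm{Rej}(x)}I(x,b)\ge\eta M(1-6\eta).
$$

The expected sum over all $b$ is $\eta M$, and every accepted $b$ contributes at least one to it. The expected number of accepted indices is thus at most $6\eta^2M$. ∎

The constructions need one primitive, a variant of the averaging head of [7].

**Lemma B.4 (Addressed sums).** Suppose each position $j$ after the start token writes an integer vector $y_j$ to an integer address $a_j$, and position $i$ reads an address $b_i$. Suppose all these integers and the sequence length are at most $n^{O(1)}$ in absolute value. Then one head with $d=3$, $p=O(\log n)$ and width $1+\dim y_j$ lets position $i$ recover $\sum_{j\le i:\,a_j=b_i}y_j$ exactly, in every run.

*Proof.* Give the start token key $0$ and value $(1,0)$. Give every other position key $(-1,2a_j,-a_j^2)$ and value $(0,y_j)$. With query $\Gamma(b_i^2,b_i,1)$, the start token has score $0$ and position $j$ has score $-\Gamma(a_j-b_i)^2$.

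Let $N_i$ be the number of matches. For any constant $C$, suitable $\Gamma,p=O(\log n)$ bring the output within $n^{-C}$ of $(1,\sum y_j)/(1+N_i)$, where the sum is over the matches. For $C$ large, dividing by the first coordinate and rounding to integers recovers the sum. ∎

With constantly many heads, each position can write and read constantly many addresses in constantly many separate tables.

### B.3 Proofs for Section 3

**Proof of Theorem 3.3.** We construct staged inputs whose copies correspond to the elements of $S_b\cap T_x$.

*Step 1: locating the hard part.* For $\mathsf{UEL}$, the pattern is not a star, so it has adjacent nodes $\alpha,\beta$ of degree at least two. Call this Case 0.

For $\mathsf{AL}$ and $\mathsf{EL}$, call an edge *inner* if its target has degree at least two. We claim that one of the following holds.

- **Case 1.** There are edges $\gamma\to\beta\to\alpha$ with $\beta\to\alpha$ inner.
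- **Case 2.** Case 1 fails, and there are two distinct inner edges $\beta\to\alpha$ and $\beta\to\gamma$.

Suppose both fail. If there is no inner edge, the pattern is a star. Otherwise take the target of an inner edge as the hub. All its incoming edges are inner. Hence each in-neighbor has no incoming edge, and its other out-neighbors are leaves. The hub has an incoming edge, so its own out-neighbors are leaves. By connectivity the pattern is a bouquet, contrary to assumption.

In Case 2, the failure of Case 1 implies that $\beta$ has no incoming edge and that $\alpha,\gamma$ are not adjacent.

*Step 2: the graph.* Replace $\alpha$ by the node class $A$ and $\beta$ by the node class $B$. In Case 2, replace $\gamma$ by a second copy $B'$ of $B$. Every other pattern node becomes a class of size one. Nodes inherit their attributes. This uses at most $2M+U+k\le n$ nodes, and the remaining nodes are isolated.

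Replace each pattern edge by all edges between the corresponding classes, in the same direction, with the following exceptions.

1. Between $B$ and $A$, join $v\in B$ only to $S_v$.
2. Choose another pattern edge at $\alpha$, the *data edge*. Keep its copies only at the nodes of $T_x$.
3. In Case 0, choose an edge at $\beta$ that does not meet $\alpha$. In Case 1, choose $\gamma\to\beta$. This is the *selector edge*. Keep its copy only at $b\in B$.
4. In Case 2, realize $\beta\to\gamma$ by the natural matching from $B$ to $B'$. If $\gamma$ has outgoing edges, all of them are selector edges. Otherwise choose one incoming edge other than $\beta\to\gamma$ as the selector edge. Keep selector edges only at the partner of $b$.

The projection $\pi$ from classes to pattern nodes preserves edges and attributes. If $\varphi$ is a copy, then $\pi\circ\varphi$ is an automorphism, because $G'$ is a core. After composing with its inverse, we may assume that $\varphi$ maps each pattern node into its own class.

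The selector edges, together with the matching in Case 2, force $\varphi(\beta)=b$. The first two rules then force $\varphi(\alpha)\in S_b\cap T_x$. Conversely, each element of this intersection gives a copy. The promise therefore holds exactly when $I(x,b)=1$.

*Step 3: the encoding is staged.* In Case 0, list the fixed edges, then the $D$ data edges, then the selector edge.

In Cases 1 and 2, number the nodes so that the class containing the source of the selector edges comes last. Put the source class of the data edge immediately before it, if the two classes differ. Within each list, put fixed entries first, data entries next, and selector entries last. All lists in other classes are fixed and go into $Y_0$.

If the source class of the data edge is a single node, its fixed entries also go into $Y_0$, and its $D$ data entries begin $Y_1(x)$. Otherwise this class is $A$, and its lists begin $Y_1(x)$. Each such list has at most $k$ entries, since no edge goes from $A$ to $B$ or $B'$. Their total length is independent of $x$, because $|T_x|=D$.

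If the source class of the selector edge is a single node, that edge is its only edge into $B\cup B'$. Its other entries number at most $U+k$. Those not already placed go into $Y_1(x)$, and the selector entry goes into $Y_2(b)$. If the class is $B'$, it has exactly one nonempty list. That list has at most $k$ entries and goes into $Y_2(b)$.

Append the prompt to $Y_2(b)$. In every case the family is staged, for some $h$ that depends only on the pattern and its prompt. Take $h\ge k+1$.

*Step 4: the test.* Run the Transformer, and let $a$ be the first node of its answer that lies in $A$. Accept if $a$ exists and belongs to both $S_b$ and $T_x$. This test is sound. It accepts in all runs whenever $I=1$ and the Transformer is correct.

Take $(x,b)$ uniform conditioned on $I=1$. By Lemma B.3 and (4), the probability of correctness is at most

$$
\frac{6\eta^2}{\eta-\eta^2}\le\frac{12}{\kappa}.
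$$

For (2), take $\kappa=\max\{m,p,\lceil\log_2n\rceil\}$, which exceeds $12$ for large $n$. ∎

In Case 1 the proof also works if empty lists are written out. This case includes the triangle, square, diagonal and directed four-node path.

**Proof of Theorem 3.2.** Every operation below is a position-wise computation or a constant number of applications of Lemma B.4.

*Step 1: parsing.* Using positions as addresses, each token reads its predecessor. In an edge list, this gives each target token its source. In $\mathsf{AL}$, it identifies the list headers. Each header writes its token to the address given by the number of commas so far, and the entries of its list read that address.

Each edge is now known at one position, which we call its *entry*. Positions from the reserved prompt token onward contribute no edges.

*Step 2: reduction to a weighted sum.* Fix $O(\log n)$ colorings $\chi:[n]\to[k]$ such that every injective $\varphi:[k]\to[n]$ has $\chi\circ\varphi=\mathrm{id}$ for some $\chi$. By a union bound, $\lceil k^{k+1}\ln n\rceil+1$ random colorings have this property with positive probability.

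Let $\mathcal R$ be the product, over these colorings, of copies of the ring $\mathbb Z[z_1,\dots,z_k]/(z_iz_j:i,j\in[k])$. Define $g_i(v)\in\mathcal R$ as follows. Its $\chi$-component is $1+vz_i$ if $\chi(v)=i$ and $v$ has the attribute of $i$, and is zero otherwise. Set

$$
\Phi=\sum_{\varphi}\prod_{i=1}^kg_i(\varphi(i)),
$$

summing over all edge-preserving maps $\varphi:[k]\to[n]$.

Only copies with $\chi\circ\varphi=\mathrm{id}$ contribute to the $\chi$-component. Under the promise there is at most one such copy for each $\chi$, and there is one for some $\chi$. Every nonzero component is therefore $1+\sum_i\varphi(i)z_i$ for a copy $\varphi$.

It suffices to make $\Phi$ available after the graph. Each output position then selects the appropriate coefficient, or the end token, from its distance to the reserved token.

Relabel the pattern so that its hub is node $1$. Then

$$
\Phi=\sum_{a\in[n]}g_1(a)\prod_{i\text{ adjacent to }1}\lambda_i(a). \tag{7}
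$$

For an out-neighbor $i$ of the hub, $\lambda_i(a)=\sum_{a\to v}g_i(v)$. For an in-neighbor $i$,

$$
\lambda_i(a)=\sum_{v\to a}w_i(v),\qquad
w_i(v)=g_i(v)\prod_{i\to i',\ i'\ne1}\ \sum_{v\to v'}g_{i'}(v').
$$

The weight $w(v)=(w_i(v))_i$ depends only on $v$ and its list.

*Step 3: maintaining (7).* Start with all vectors $\lambda(a)$ equal to zero. Suppose each entry issues at most five updates, each adding a known vector to $\lambda(a)$ for a known node token $a$.

One layer of addressed sums, corrected locally for the entry's own updates, gives $\lambda(a)$ immediately before and after each update. The entry can then compute the resulting changes in (7). A second layer sums all these changes at a common address. The sum telescopes to the final value of (7). This works over any commutative ring whose elements are stored as integer vectors.

For a star, $w_i(v)=g_i(v)$. Each edge issues two updates, one for each endpoint, in whatever order the edges appear. This proves the star case.

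*Step 4: delayed weights.* For a bouquet, an entry $v\to a$ does not yet know $w(v)$. Let $j\ge1$ be its offset in its list, obtained by counting entries with source $v$. Put $\sigma=\lfloor\log_2j\rfloor$.

For each in-neighbor $i$ of the hub, the entry adds a formal variable $X_{i,\sigma}$ to $\lambda_i(a)$. It also issues its ordinary update at $v$ for the out-neighbors of the hub. To *settle* the entry means to add $w_i(v)-X_{i,\sigma}$ to $\lambda_i(a)$ for all in-neighbors $i$.

An entry at offset $j$ finds the most recent earlier list that reached offset $j$, if there is one. It settles the entries of that list at offsets $2j$ and $2j+1$, if they exist. When $j=1$, it also settles the entry at offset $1$.

Addressed sums implement this rule. An entry obtains its rank $r$ among the entries with offset $j$, writes its source to address $(j,r)$, and reads address $(j,r-1)$. It then reads the required targets by source and offset. The earlier list is complete, so the sums that define its weight can be read by source. There are at most five updates per entry.

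An entry at offset $j$ is settled at most once, by the first later list that reaches offset $\max\{1,\lfloor j/2\rfloor\}$. This offset is at most $2^\sigma$. Hence every entry with variable index $\sigma$ that remains unsettled belongs to the *last* list of length at least $2^\sigma$. Let $v_\sigma$ be the source of that list.

Apply Step 3 in the polynomial ring $\mathcal R[X]$. Substituting $X_{i,\sigma}=w_i(v_\sigma)$ makes every $\lambda_i(a)$ correct. Substitution is a ring homomorphism, so applying it to the accumulated polynomial gives $\Phi$.

*Step 5: the final weights.* Keep one channel for each $\sigma$ in a vector at a common address. Let $w^{(j)}(v)$ be the weight computed from the first $j$ entries of the list of $v$. The entry at offset $j$ adds

- $w^{(j)}(v)-w^{(j-1)}(v)$ to each channel with $2^\sigma<j$;
- $w^{(j)}(v)-w(v')$ to the channel with $2^\sigma=j$, if there is one.

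Here $v'$ is the source of the earlier list found in Step 4, and $w(v')=0$ if there is no such list. By induction, channel $\sigma$ holds the weight of the part read so far of the latest list that reached offset $2^\sigma$. After the graph it holds $w(v_\sigma)$, as required.

*Step 6: size.* The numbers of layers and heads are absolute constants. The polynomials have degree at most $k-1$ in $O(\log n)$ variables. Each coefficient consists of $O(\log n)$ integers of magnitude $n^{O(1)}$. Thus $m=O(\log^kn)$ and $p=O(\log n)$. ∎

Theorem 3.4 and Corollary 4.1 follow directly from Theorems 3.2 and 3.3. The pattern in Corollary 3.5 is a core and a bouquet with hub $1$, and it is not a star.

### B.4 Proofs for Section 4

Write $\hom(F,G)$ for the number of homomorphisms and $\mathrm{sub}(G',G)$ for the subgraph count. We use the following facts about simple undirected graphs; see [19, Chapter 5] and [18].

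- $\mathrm{sub}(G',G)=\sum_Fa_F\hom(F,G)$. Here $F$ ranges over the isomorphism types of loop-free graphs obtained by identifying nodes of $G'$, and every $a_F$ is a nonzero rational.
- The functions $\hom(F,\cdot)$ are linearly independent for nonisomorphic $F$.
- For the categorical product, $\hom(F,G\times X)=\hom(F,G)\hom(F,X)$.

**Proof of Theorem 4.2.** For $r\ge2$, the number of $r$-edge stars is $\sum_v\binom{\deg v}{r}$. For $r=1$ it is $|E|$. The number of two-edge matchings is $\binom{|E|}2-\sum_v\binom{\deg v}2$. By Lemma B.4, each entry reads the current degrees of its endpoints and writes the resulting increments to a common address. This proves the first part.

For the second part, we first find a loop-free quotient $F_*$ of $G'$ with an edge whose endpoints both have degree at least two.

- If some component is not a star, take $F_*=G'$.
- Otherwise $G'$ has at least two components and at least three edges. If some component has at least two edges, identify one of its leaves with a node of another component.
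- Otherwise $G'$ is a matching, and we join three of its edges into a path.

Build the graph $G_{x,b}$ for $F_*$ as in Case 0 of Theorem 3.3, ignoring directions. For $J\subseteq E(F_*)$, let $G^J_{x,b}$ retain only the edges that project into $J$. By inclusion–exclusion,

$$
\sum_{J\subseteq E(F_*)}(-1)^{|E(F_*)\setminus J|}\hom(F_*,G^J_{x,b})
$$

counts the homomorphisms whose projection covers every edge of $F_*$. Since $F_*$ has no isolated nodes, such a projection is an automorphism. The sum therefore equals $|\mathrm{Aut}(F_*)|\cdot I(x,b)$.

By linear independence, there are fixed graphs $X_1,\dots,X_r$ and rationals $c_1,\dots,c_r$ such that $\sum_ic_i\hom(F,X_i)$ equals $1/a_{F_*}$ for $F=F_*$ and vanishes for the other quotients. Thus, for every $G$,

$$
\hom(F_*,G)=\sum_ic_i\,\mathrm{sub}(G',G\times X_i).
$$

So $I(x,b)$ is determined by the counts of $G'$ in the constantly many graphs $G^J_{x,b}\times X_i$. Each has $O(n^{3/4})\le n$ nodes. Each has a staged encoding, because taking the product replaces an edge by a fixed number of edges.

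A correct Transformer now gives a sound test that accepts in all runs whenever $I\ge1$. By (4), this has probability at least $\eta-\eta^2$, which exceeds $6\eta^2$ for large $n$. Lemma B.3 shows that no $\kappa$ satisfies (1), which is (2). ∎

**Proof of Proposition 4.3.** Without the mask, the sums in Lemma B.4 range over all positions. Parse the edge list as before, locating the prompt by reading the position of its reserved token. Use the ring $\mathcal R$ and the weights $g_i$ from Theorem 3.2, and root the pattern at a leaf.

For each non-root node $i$, define

$$
F_i(v)=\sum_{v'}g_i(v')\prod_{i'\text{ a child of }i}F_{i'}(v').
$$

The sum is over the neighbors $v'$ of $v$ for which the edge has the same direction as the pattern edge between $i$ and its parent. Process the pattern from the leaves upward. Each entry reads the factors at address $v'$ and writes their product with $g_i(v')$ to address $v$.

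For the unique child of the root, the entry also multiplies by the root's weight at $v$ and writes to a common address. The sum at that address is $\Phi$, which determines the answer. This uses $O(k)$ layers, constantly many heads, $d=3$, and $m,p=O(\log n)$. ∎
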